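\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\lo}{\mathrm{lo}}
\newcommand{\gl}{\mathrm{gl}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{On Information Asymmetry in Multi-Agent Q-Learning:
A Short Convergence Proof and a Corrected Optimality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
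Tampubolon, Ceribasic and Boche studied two non-cooperative Q-learners, one of whom sees the other's action before moving. Their main result has two halves: both Q-tables converge almost surely, and the resulting greedy policies form an almost Nash equilibrium. We prove the first half at full strength by a short argument whose only probabilistic input is the convergence of $L^2$-bounded martingales. The second half cannot be proved as stated, because it is false: in a two-state game, the informed agent gains a fixed amount by deviating, at every training temperature. We prove a corrected version and show by examples why the changes are needed.
\end{abstract}

\section{Introduction}

\paragraph*{Information asymmetry}
In the Markov game of Tampubolon, Ceribasic and Boche \cite{TCB}, a \emph{localized agent} (LA) sees the state and acts. A \emph{globalized agent} (GA) then sees both the state and LA's action, and responds. Neither knows the rewards or the transition law.

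\paragraph*{Multi-agent learning}
Both agents train by Q-learning \cite{WD}. LA ignores her opponent, while GA keeps one Q-table for each action of LA. The two algorithms are called LAQGI and GAQL in \cite{TCB}. According to \cite[Theorem 3]{TCB}, they converge when run together. According to \cite[Theorem 6]{TCB}, if GA trains with a Boltzmann policy, the limiting greedy policies are in equilibrium up to an error that is exponentially small in the inverse temperature.

\paragraph*{Problem formulation}
The convergence proof in \cite{TCB} checks the hypotheses of a general stochastic approximation theorem, which is quoted and carries most of the difficulty. This leads to our question:
\begin{center}
\textit{Can convergence and optimality be derived directly from the update rules?}
\end{center}

\subsection*{Our Contributions}
We prove the convergence theorems \cite[Theorems 1--3]{TCB} under their original hypotheses, without quoting any result on stochastic approximation or Q-learning. The noise is measured at the intended limit, where it is bounded, so its weighted series converges. Adding the tail of that series to the error removes the noise from the recursion. A single inequality then shows that the upper limit $L$ of the error is finite and satisfies $L\le\beta L$, where $\beta<1$ is the discount factor.

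We do not prove \cite[Theorem 6]{TCB} as stated, since both of its inequalities are false. LA's inequality becomes true, with the same exponential form, once GA breaks ties uniformly and two constants are corrected. GA's inequality needs an error term that does not disappear at low temperature. We give such a term, and it vanishes if LA's policy is constant or if GA cannot influence the transitions.

\subsection*{Relation to Prior Works}
\textbf{Convergence of Q-Learning:}
The classical stochastic approximation proofs \cite{JJS,Tsi}, \cite[Section 4.3]{BT} measure the noise at the current iterate. They control the size of the iterates by rescaling, show that an auxiliary recursion averaging the noise tends to zero, and run an induction over shrinking error bounds. The elementary proof of Regehr and Ayoub \cite{RA} constructs the action-replay process of \cite{WD} and quotes the Robbins--Monro theorem. The proof in the survey \cite{Bel} uses martingale convergence, as we do, and then passes to further weighted sums of the noise.

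\textbf{Noise at the Limit:}
The idea of evaluating the random update at the fixed point appears in Szepesv\'ari and Littman \cite{SL} and in Wainwright \cite{Wai}. The argument closest to ours is that of Kara and Y\"uksel \cite[Theorem 2.1]{KY}, which also needs no separate stability theorem. It allows non-Markovian environments but takes the learning rates to be reciprocal visit counts, and it retains the auxiliary recursion and the shrinking bounds. Correcting an iterate by a tail sum of the noise is also a known device, the perturbed-state method of stochastic approximation \cite{KuY}. We claim neither idea as new. The simplification comes from combining them: for general learning rates and an asymptotically stationary opponent, no rescaling, auxiliary recursion or sequence of shrinking bounds is left.

\textbf{Equilibria in Markov Games:}
Zinkevich, Greenwald and Littman \cite{ZGL} constructed two-state turn-taking games with no deterministic stationary equilibrium. Our main counterexample adapts their construction, and we compute what LAQGI and GAQL learn in it. Our optimality bounds use the standard comparison argument of dynamic programming \cite[Chapter 6]{Put}.

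\subsection*{Structure of Our Work}
\begin{itemize}
\item Section~\ref{sec:model} sets up the game and the training phase.
\item Section~\ref{sec:conv} states the convergence theorems.
\item Section~\ref{sec:opt} states the corrected optimality theorem.
\item Section~\ref{sec:counter} gives the counterexamples.
\item The Appendix contains the remaining proofs. The central one is that of Proposition~\ref{prop:core}.
\end{itemize}
Statements 1--6 carry the same numbers as their counterparts in \cite{TCB}.

\subsection*{Basic Notions and Notations}
For a real function $f$ on a finite set, we write $\norm{f}=\max|f|$, $\norm{f}_1=\sum|f|$ and $\spn(f)=\max f-\min f$. Inequalities between functions are pointwise. The Markov kernels from $\cX$ to $\mathcal{Y}$ form the set $\Delta_{\cX}(\mathcal{Y})$.

\section{Model Description}
\label{sec:model}

\subsection{LA-GA Markov Game}
The state space $\cS$, LA's action set $\cA$ and GA's action set $\cB$ are finite. Agent $i\in\{\lo,\gl\}$ has reward $r^i(s,a,b)$ and discount factor $\beta_i\in(0,1)$. The transition kernel is $P(\cdot|s,a,b)$, and for $U\in\R^{\cS}$ we put
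\[
(PU)(s,a,b)=\sum_{s'}P(s'|s,a,b)U(s').
\]
Policies are kernels $\pi_\lo\in\Delta_{\cS}(\cA)$ and $\pi_\gl\in\Delta_{\cS\times\cA}(\cB)$. The expected discounted reward of agent $i$ from state $s$ is $V^i_{\pi_\lo,\pi_\gl}(s)$.

\subsection{The Bellman Equations}
The optimal Q-function of a finite discounted Markov decision process (MDP) is the unique solution of its Bellman equation, and its norm is at most $\norm{r}/(1-\beta)$ \cite[Chapter 6]{Put}. We need two instances.

First, fix a GA policy $\eta$ and average $r^\lo$ and $P$ over $b\sim\eta(\cdot|s,a)$. This gives an MDP for LA, whose optimal Q-function $q^\lo_\eta$ satisfies
\begin{equation}
\label{eq:qlo}
q^\lo_\eta(s,a)=\sum_b\eta(b|s,a)\,g(s,a,b),\qquad
g=r^\lo+\beta_\lo Pv,\qquad v(s)=\max_a q^\lo_\eta(s,a).
\end{equation}
Second, freeze LA's action at $a$ in all states. This gives an MDP for GA, whose optimal Q-function $q^\gl(\cdot,a,\cdot)$ satisfies
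\begin{equation}
\label{eq:qgl}
q^\gl(s,a,b)=r^\gl(s,a,b)+\beta_\gl(Pv_a)(s,a,b),\qquad
v_a(s)=\max_b q^\gl(s,a,b).
\end{equation}

\subsection{Game Learning Model}
Training produces a sequence $S_0,A_0,B_0,S_1,A_1,B_1,\dots$ of states and actions. Let $\F_t$ be generated by this sequence up to and including $A_t$, and $\tilde\F_t$ by the sequence up to and including $B_t$. Given $\tilde\F_t$, the state $S_{t+1}$ has law $P(\cdot|S_t,A_t,B_t)$. We denote the conditional law of $B_t$ given $\F_t$ by $\eta_t$.

Each agent keeps a table $Q_t$ indexed by a finite set $\cX$, with arbitrary $Q_0$. At time $t$ she moves one entry $X_t$ toward a scalar target $H_t(Q_t)$, with learning rate $\gamma_t\ge0$:
\begin{equation}
\label{eq:update}
Q_{t+1}(x)=(1-\psi_t(x))\,Q_t(x)+\psi_t(x)\,H_t(Q_t),
\qquad \psi_t(x)=\gamma_t\mathbf{1}_{\{X_t=x\}}.
\end{equation}
The rates may differ between the agents and may be random, provided LA's is $\F_t$-measurable and GA's is $\tilde\F_t$-measurable. The summability condition of \cite{TCB} reads
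\begin{equation}
\label{eq:RM}
\sum_t\psi_t(x)=\infty\quad\text{and}\quad\sum_t\psi_t(x)^2<\infty
\qquad\text{a.s., for every }x\in\cX.
\end{equation}

\section{LA-GA Q-Learning -- Convergence Result}
\label{sec:conv}

\subsection{LA Q-Learning}
LAQGI is the recursion \eqref{eq:update} for a table $Q^\lo_t$ on $\cS\times\cA$, with
\[
X_t=(S_t,A_t),\qquad
H_t(Q)=r^\lo(S_t,A_t,B_t)+\beta_\lo\max_a Q(S_{t+1},a).
\]

\begin{theorem}
\label{thm:LA}
Let LAQGI satisfy \eqref{eq:RM}, and let $\eta$ be a GA policy with $\norm{\eta_t-\eta(\cdot|S_t,A_t)}_1\to0$ a.s. Then $Q^\lo_t\to q^\lo_\eta$ a.s.
\end{theorem}

\subsection{GA Q-Learning}
GAQL is the recursion \eqref{eq:update} for a table $Q^\gl_t$ on $\cS\times\cA\times\cB$, with
\[
X_t=(S_t,A_t,B_t),\qquad
H_t(Q)=r^\gl(S_t,A_t,B_t)+\beta_\gl\max_b Q(S_{t+1},A_t,b).
\]

\begin{theorem}
\label{thm:GA}
Let GAQL satisfy \eqref{eq:RM}. Then $Q^\gl_t\to q^\gl$ a.s.
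\end{theorem}

Theorems~\ref{thm:LA} and~\ref{thm:GA} are proved in Subsection~\ref{app:conv}.

\begin{remark}
The statements in \cite{TCB} print $\beta_\lo$ as the discount factor of GA's limit. The update and the proof there use $\beta_\gl$, and we follow them.
\end{remark}

\subsection{Joint LA-GA Q-Learning}
Now both algorithms run on the same trajectory. Each agent $i$ draws her action from the policy $\Psi^iQ^i_t$, where the \emph{policy generator} $\Psi^i$ maps tables to policies.

\begin{theorem}
\label{thm:joint}
Let both algorithms satisfy \eqref{eq:RM}, and let $\Psi^\gl$ be continuous. Then, almost surely,
\[
Q^\gl_t\to q^\gl\quad\text{and}\quad Q^\lo_t\to q^\lo_\eta,
\qquad\text{where }\eta=\Psi^\gl q^\gl.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:GA} gives the first limit, so $\Psi^\gl Q^\gl_t\to\eta$ a.s.\ by continuity. Since $\eta_t=(\Psi^\gl Q^\gl_t)(\cdot|S_t,A_t)$ and $\cS\times\cA$ is finite, Theorem~\ref{thm:LA} applies.
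\end{proof}

\section{Optimality Analysis of LAQGI-GAQL}
\label{sec:opt}

Let $M(s,a)=\argmax_b q^\gl(s,a,b)$, and put
\[
C_{s,a}=\min_{b\notin M(s,a)}\bigl(v_a(s)-q^\gl(s,a,b)\bigr)>0,\qquad
D=\max_{s,a}\sqrt{2\,\frac{|\cB|-|M(s,a)|}{|M(s,a)|}},
\]
with $\min\emptyset=\infty$. Let $C_{\min}$ and $C_{\max}$ be the smallest and the largest of the $C_{s,a}$. The \emph{Boltzmann generator} with temperature $\tau>0$ is $(\Psi^\gl Q)(b|s,a)\propto\exp(Q(s,a,b)/\tau)$.

For this generator, \cite[Theorem 6]{TCB} asserts that deterministic greedy policies $\pi^*_\lo,\pi^*_\gl$ of the limits in Theorem~\ref{thm:joint} satisfy
\begin{align}
V^\lo_{\pi^*_\lo,\pi^*_\gl}&\ge V^\lo_{\pi_\lo,\pi^*_\gl}
-\frac{2\norm{r^\lo}D}{(1-\beta_\lo)^2}\,e^{-C_{\max}/\tau}
&&\text{for all deterministic }\pi_\lo,\tag{N1}\label{eq:N1}\\
V^\gl_{\pi^*_\lo,\pi^*_\gl}&\ge V^\gl_{\pi^*_\lo,\pi_\gl}
&&\text{for all }\pi_\gl.\tag{N2}\label{eq:N2}
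\end{align}
Section~\ref{sec:counter} refutes both assertions. To see what does hold, we treat one agent at a time.

\begin{lemma}
\label{lem:LA}
Let $\eta$ and $\pi_\gl$ be GA policies, let $\delta=\max_{s,a}\norm{\eta(\cdot|s,a)-\pi_\gl(\cdot|s,a)}_1$, and let $\pi^*_\lo$ be greedy for $q^\lo_\eta$. Then every LA policy $\pi_\lo$ satisfies
\[
V^\lo_{\pi^*_\lo,\pi_\gl}\ge V^\lo_{\pi_\lo,\pi_\gl}-\frac{2\norm{r^\lo}\,\delta}{(1-\beta_\lo)^2}.
\]
\end{lemma}

The case $\delta=0$ is \cite[Lemma 4]{TCB}. For GA, we measure her influence on the transitions by
\[
\rho=\tfrac12\max_{s,a,b,b'}\norm{P(\cdot|s,a,b)-P(\cdot|s,a,b')}_1\in[0,1].
\]

\begin{lemma}
\label{lem:GA}
Let $\pi_\lo$ be deterministic, and let each $\pi^*_\gl(\cdot|s,a)$ be supported on $M(s,a)$. Put
\[
\sigma(\pi_\lo)=\max_{a\in\pi_\lo(\cS)}\spn\bigl(V^\gl_{\pi_\lo,\pi^*_\gl}-v_a\bigr).
\]
Then every GA policy $\pi_\gl$ satisfies
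\[
V^\gl_{\pi_\lo,\pi^*_\gl}\ge V^\gl_{\pi_\lo,\pi_\gl}-\frac{\beta_\gl\,\rho\,\sigma(\pi_\lo)}{1-\beta_\gl}.
\]
Moreover, $\sigma(\pi_\lo)\le4\norm{r^\gl}/(1-\beta_\gl)$, and $\sigma(\pi_\lo)=0$ if $\pi_\lo$ is constant.
\end{lemma}

\begin{remark}
\label{rem:gap}
Lemma 5 of \cite{TCB} claims this inequality with no error term. Its proof takes $q^\gl(s,\pi_\lo(s),b)$ to solve GA's Bellman equation against $\pi_\lo$. That equation requires the continuation value $v_{\pi_\lo(s')}(s')$ at the next state $s'$, whereas \eqref{eq:qgl} supplies $v_{\pi_\lo(s)}(s')$. In other words, GAQL plans as if LA would repeat her current action forever.
\end{remark}

\begin{theorem}
\label{thm:nash}
In the setting of Theorem~\ref{thm:joint}, let $\Psi^\gl$ be the Boltzmann generator with temperature $\tau$. Let $\pi^*_\lo$ be a deterministic greedy policy for $q^\lo_\eta$, and let $\pi^*_\gl(\cdot|s,a)$ be uniform on $M(s,a)$. Then, for all policies $\pi_\lo$ and $\pi_\gl$,
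\[
V^\lo_{\pi^*_\lo,\pi^*_\gl}\ge V^\lo_{\pi_\lo,\pi^*_\gl}-\epsilon_\lo,
\qquad
V^\gl_{\pi^*_\lo,\pi^*_\gl}\ge V^\gl_{\pi^*_\lo,\pi_\gl}-\epsilon_\gl,
\]
where
\[
\epsilon_\lo=\frac{2\norm{r^\lo}D^2}{(1-\beta_\lo)^2}\,e^{-C_{\min}/\tau},
\qquad
\epsilon_\gl=\frac{\beta_\gl\,\rho\,\sigma(\pi^*_\lo)}{1-\beta_\gl}.
\]
For all $\tau$ below a positive threshold depending only on the game, $\epsilon_\lo$ may be replaced by $0$.
\end{theorem}

The two lemmas and the theorem are proved in Subsection~\ref{app:opt}.

\begin{remark}
If $q^\gl$ has no ties, $\pi^*_\gl$ is the deterministic greedy policy of \cite{TCB}. The uniform rule appears there as an auxiliary policy. If $\rho=0$ or $\pi^*_\lo$ is constant, as in every one-state game, then \eqref{eq:N2} holds, and at low temperature the learned pair is an exact Nash equilibrium.
\end{remark}

\section{Counterexamples}
\label{sec:counter}

In all examples, $\cA=\{0,1\}$ and $\beta_\lo=\beta_\gl=\frac12$. Both agents start from the zero table and use $\gamma_t=1/(t+1)$ and Boltzmann policies with temperature $\tau$.

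We first check \eqref{eq:RM}. By induction, $\norm{Q^i_t}\le2\norm{r^i}$, so every action always has conditional probability at least some constant $\kappa>0$. In each game below, any next state can be forced from any state by a suitable pair of actions. Hence the indicator $I_t$ of $\{(S_t,A_t,B_t)=(s,a,b)\}$ satisfies $\E[I_{t+2}|\tilde\F_t]\ge\kappa^4$. The series
\[
\sum_k\gamma_{2k+2}\bigl(I_{2k+2}-\E[I_{2k+2}|\tilde\F_{2k}]\bigr)
\]
converges a.s.\ by Lemma~\ref{lem:mart}, so $\sum_t\gamma_tI_t=\infty$ a.s. Since $\sum_t\gamma_t^2<\infty$, condition \eqref{eq:RM} holds for both agents.

\begin{example}[\eqref{eq:N2} fails at every temperature]
\label{ex:main}
Let $\cS=\cB=\{0,1\}$, with the following transitions and rewards:
\[
\begin{array}{c|ccc}
s&\text{next state}&r^\lo(s,a,b)&r^\gl(s,a,b)\\\hline
0&a&1-a&6a-b\\
1&b&6b&b
\end{array}
\]
Substitution shows that \eqref{eq:qgl} is solved by the following table, which has no ties:
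\[
\begin{array}{c|cccc}
(s,a)&(0,0)&(0,1)&(1,0)&(1,1)\\\hline
q^\gl(s,a,0)&0&8&0&4\\
q^\gl(s,a,1)&-1&7&2&3
\end{array}
\]
Thus $\pi^*_\gl(1,0)=1$, and the probabilities $p_a=\eta(1|1,a)$ satisfy $p_0>\frac12>p_1$. Equation \eqref{eq:qlo} becomes
\[
q^\lo_\eta(0,0)=1+\frac{v(0)}2,\qquad
q^\lo_\eta(0,1)=\frac{v(1)}2,\qquad
q^\lo_\eta(1,a)=p_a\Bigl(6+\frac{v(1)}2\Bigr)+(1-p_a)\frac{v(0)}2.
\]
Here $2\le v(0)\le12$ and $v(1)>0$, so $6+v(1)/2>v(0)/2$. It follows that $\pi^*_\lo(1)=0$ and that $v(1)\ge\frac12(6+v(1)/2)+\frac12$, i.e., $v(1)\ge14/3$. Then $v(0)\ge7/3>2$, so $q^\lo_\eta(0,0)<v(0)$ and $\pi^*_\lo(0)=1$.

Started in state $1$, the learned pair stays there, and GA's value is $2$. If GA always plays $b=0$ instead, her rewards are $0,6,0,6,\dots$, and her value is $4$. This contradicts \eqref{eq:N2} and \cite[Lemma 5]{TCB} for every $\tau>0$.
\end{example}

\begin{remark}
\label{rem:nosde}
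No other algorithm that outputs a deterministic stationary pair can succeed in this game, for the reason found in \cite{ZGL}. For such a pair, put $a=\pi_\lo(0)$ and $b=\pi_\gl(1,\pi_\lo(1))$. In each case, some agent gains at least $2$:
\[
\begin{array}{c|lccc}
(a,b)&\text{deviation}&\text{initial state}&\text{old value}&\text{new value}\\\hline
(0,0)&\text{GA always plays }1&1&\le0&2\\
(0,1)&\text{LA switches her action in state }0&0&2&6\\
(1,1)&\text{GA always plays }0&1&2&4\\
(1,0)&\text{LA switches her action in state }0&0&0&2
\end{array}
\]
\end{remark}

The remaining examples have one state, which we omit from the notation. Then $q^\gl(a,\cdot)-r^\gl(a,\cdot)$ is constant for each $a$, and LA learns the action with the larger $\eta$-averaged reward. In both examples $r^\lo(0,\cdot)=0$.

\begin{example}[Tie-breaking matters]
Let $\cB=\{0,1,2\}$, $r^\gl(a,\cdot)=(0,0,-1)$ and $r^\lo(1,\cdot)=(1,-2,0)$. The actions $b=0$ and $b=1$ are equally likely under $\eta$, so LA learns $a=0$. Against the greedy policy $b\equiv0$, she gains $2$ by playing $a=1$. The error allowed by \eqref{eq:N1} is $16e^{-1/\tau}$, which tends to $0$ with $\tau$.
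\end{example}

\begin{example}[Both constants in \eqref{eq:N1} must change]
Let $\cB=\{0,\dots,m\}$ with $m\ge1$, let $\ell\ge1$, and choose $\tau$ so that $y=e^{-1/\tau}\le1/m$. Put
\[
r^\gl(0,\cdot)=(0,-\ell,\dots,-\ell),\quad
r^\gl(1,\cdot)=(0,-1,\dots,-1),\quad
r^\lo(1,\cdot)=(my/2,-1,\dots,-1).
\]
GA's greedy action is uniquely $b=0$, and $D^2=2m$, $C_{\min}=1$, $C_{\max}=\ell$. The averaged reward of $a=1$ is $(my/2-my)/(1+my)<0$. So LA learns $a=0$, and against $b\equiv0$ she gains $my$ by switching.

The error allowed by \eqref{eq:N1} is $8\sqrt{2m}\,y^\ell$. For $\ell=1$ and $m>128$ this is less than $my$, so $D$ cannot be kept even if $C_{\max}$ is replaced by $C_{\min}$. For large $\ell$ we have $16my^\ell<my$, so $C_{\max}$ cannot be kept even if $D$ is replaced by $D^2$. Theorem~\ref{thm:nash} gives $\epsilon_\lo=16my$, which has the right order in both $m$ and $\tau$.
\end{example}

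\section{Conclusion and Future Work}
The convergence of LAQGI and GAQL follows from martingale convergence and one elementary inequality. The limit need not be close to an equilibrium. With uniform tie-breaking, LA learns an almost best response, but GA learns to respond to an opponent who never changes her action. By Remark~\ref{rem:nosde}, an equilibrium guarantee for all games would require randomized or non-stationary post-learning policies. We leave open whether these can be learned with so little coordination.

\section{Appendix}

\subsection{Missing Proofs in Section~\ref{sec:conv}}
\label{app:conv}

\begin{proposition}
\label{prop:core}
Let $Q_t$ obey \eqref{eq:update} and \eqref{eq:RM}, with $X_t$ and $\gamma_t$ adapted to a filtration $(\G_t)$. Suppose that $q\in\R^{\cX}$ and $\beta\in[0,1)$ have the following properties:
\begin{enumerate}
\item $|H_t(Q)-H_t(q)|\le\beta\norm{Q-q}$ for all $Q$ and $t$.
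\item The variables $H_t(q)$ are $\G_{t+1}$-measurable and uniformly bounded.
\item $u_t:=\E[H_t(q)|\G_t]-q(X_t)\to0$ a.s.
\end{enumerate}
Then $Q_t\to q$ a.s.
\end{proposition}

\begin{proof}
Put $w_t=H_t(q)-\E[H_t(q)|\G_t]$. These are bounded martingale differences, so $\sum_t\psi_t(x)w_t$ converges a.s.\ for each $x$ (Lemma~\ref{lem:mart}). Fix a sample path on which these series converge, \eqref{eq:RM} holds and $u_t\to0$. Define
\[
R_t(x)=\sum_{k\ge t}\psi_k(x)w_k,\qquad Z_t=Q_t-q+R_t.
\]
Since $R_t\to0$, it suffices to show that $Z_t\to0$. From \eqref{eq:update} and $R_{t+1}=R_t-\psi_tw_t$ we get
\[
Z_{t+1}(x)=(1-\psi_t(x))Z_t(x)+\psi_t(x)d_t,\qquad
d_t=H_t(Q_t)-H_t(q)+u_t+R_t(X_t).
\]
By the first property,
\[
|d_t|\le\beta\norm{Z_t}+\theta_t,\qquad\theta_t=|u_t|+2\norm{R_t}\to0.
\]
Choose $t_0$ so that $\psi_t\le1$ and $\theta_t\le1-\beta$ for $t\ge t_0$. For such $t$ and every $x$,
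\begin{equation}
\label{eq:key}
|d_t|\le c\quad\Longrightarrow\quad
|Z_{t+1}(x)|-c\le(1-\psi_t(x))\bigl(|Z_t(x)|-c\bigr).
\end{equation}

First take $c=\max\{\norm{Z_{t_0}},1\}$. If $\norm{Z_t}\le c$, then $|d_t|\le\beta c+1-\beta\le c$, and \eqref{eq:key} gives $\norm{Z_{t+1}}\le c$. Hence $L=\limsup_t\norm{Z_t}$ is finite.

Now take any $c>\beta L$. Then $|d_t|\le c$ from some time $t_1\ge t_0$ on. Since $\sum_t\psi_t(x)=\infty$, we have $\prod_{t\ge t_1}(1-\psi_t(x))=0$, so iterating \eqref{eq:key} gives $\limsup_t|Z_t(x)|\le c$. As $\cX$ is finite, $L\le c$. Therefore $L\le\beta L$, and $L=0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:LA} and~\ref{thm:GA}]
We apply Proposition~\ref{prop:core} with $(\G_t,q,\beta)=(\F_t,q^\lo_\eta,\beta_\lo)$ for LA and $(\tilde\F_t,q^\gl,\beta_\gl)$ for GA. The first property holds because a maximum is $1$-Lipschitz for $\norm{\cdot}$. The second holds because $H_t(q)$ is a fixed function of $(S_t,A_t,B_t,S_{t+1})$. For GA, equation \eqref{eq:qgl} says that $u_t=0$. For LA, conditioning on $\tilde\F_t$ and then on $\F_t$, and using \eqref{eq:qlo}, gives
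\[
u_t=\sum_b\bigl(\eta_t(b)-\eta(b|S_t,A_t)\bigr)\,g(S_t,A_t,b)\to0\quad\text{a.s.}\qedhere
\]
\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:opt}}
\label{app:opt}

For a pair $\pi=(\pi_\lo,\pi_\gl)$ and $U\in\R^{\cS}$, let
\[
(T^i_\pi U)(s)=\sum_{a,b}\pi_\lo(a|s)\,\pi_\gl(b|s,a)\,(r^i+\beta_iPU)(s,a,b).
\]
This operator is monotone, and $T^i_\pi(U+c)=T^i_\pi U+\beta_ic$ for $c\in\R$. Its iterates converge to its unique fixed point $V^i_\pi$. Iterating therefore gives
\begin{equation}
\label{eq:comp}
T^i_\pi U\le U+c\quad\Longrightarrow\quad V^i_\pi\le U+\frac{c}{1-\beta_i},
\end{equation}
and likewise with both inequalities reversed.

\begin{proof}[Proof of Lemma~\ref{lem:LA}]
Take $g$ and $v$ from \eqref{eq:qlo}, so that $\norm{g}\le\norm{r^\lo}/(1-\beta_\lo)$. The sum $\sum_b\pi_\gl(b|s,a)g(s,a,b)$ differs from $q^\lo_\eta(s,a)$ by at most $c=\delta\norm{g}$. Also, $q^\lo_\eta(s,a)\le v(s)$, with equality at greedy actions. Hence
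\[
T^\lo_{\pi_\lo,\pi_\gl}v\le v+c\qquad\text{and}\qquad T^\lo_{\pi^*_\lo,\pi_\gl}v\ge v-c.
\]
By \eqref{eq:comp}, $V^\lo_{\pi_\lo,\pi_\gl}-V^\lo_{\pi^*_\lo,\pi_\gl}\le2c/(1-\beta_\lo)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:GA}]
Let $U=V^\gl_{\pi_\lo,\pi^*_\gl}$ and $c=\beta_\gl\,\rho\,\sigma(\pi_\lo)$. Fix $s$ and put $a=\pi_\lo(s)$. By \eqref{eq:qgl},
\[
h(b):=(r^\gl+\beta_\gl PU)(s,a,b)=q^\gl(s,a,b)+\beta_\gl\bigl(P(U-v_a)\bigr)(s,a,b).
\]
Probability vectors $p,p'$ satisfy $|\sum(p-p')f|\le\frac12\norm{p-p'}_1\spn(f)$, as one sees by subtracting the midpoint of the range of $f$. Thus $h(b)\le h(b')+c$ for all $b\in\cB$ and $b'\in M(s,a)$. Since $U(s)$ is an average of such values $h(b')$, we get $h(b)\le U(s)+c$. So $T^\gl_{\pi_\lo,\pi_\gl}U\le U+c$, and \eqref{eq:comp} gives the inequality.

The bound on $\sigma$ holds because $U$ and $v_a$ have norm at most $\norm{r^\gl}/(1-\beta_\gl)$. If $\pi_\lo\equiv a$, then \eqref{eq:qgl} shows that $v_a$ is a fixed point of $T^\gl_{\pi_\lo,\pi^*_\gl}$, so $U=v_a$.
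\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
The Boltzmann law $\eta(\cdot|s,a)$ is constant on $M=M(s,a)$. Each $b\notin M$ has probability at most $e^{-C_{\min}/\tau}/|M|$. Hence
\[
\norm{\eta(\cdot|s,a)-\pi^*_\gl(\cdot|s,a)}_1=2\sum_{b\notin M}\eta(b|s,a)\le D^2e^{-C_{\min}/\tau},
\]
and Lemmas~\ref{lem:LA} and~\ref{lem:GA} give the two inequalities.

For the last claim, note that $\pi^*_\gl$, $D$ and $C_{\min}$ do not depend on $\tau$, and that there are finitely many deterministic LA policies. LA's largest gain from deviating therefore takes finitely many values as $\tau$ varies. It is at most $\epsilon_\lo$, which tends to $0$ with $\tau$, so it vanishes for small $\tau$.
\end{proof}

\subsection{Auxiliary Statements}
The following is the usual localization of the theorem that a martingale bounded in $L^2$ converges almost surely \cite[Chapter 12]{Wil}.

\begin{lemma}
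\label{lem:mart}
Let $w_t$ be $\G_{t+1}$-measurable, with $\E[w_t|\G_t]=0$ and $|w_t|\le K$ for a constant $K$. Let $\alpha_t$ be $\G_t$-measurable, with $\sum_t\alpha_t^2<\infty$ a.s. Then $\sum_t\alpha_tw_t$ converges a.s.
\end{lemma}

\begin{proof}
For each integer $n\ge1$, the partial sums of $\sum_t\alpha_tw_t\mathbf{1}_{\{\sum_{k\le t}\alpha_k^2\le n\}}$ form a martingale with second moments at most $nK^2$, so they converge a.s. On almost every path, all the indicators equal $1$ once $n$ is large.
\end{proof}

\end{document}
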